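\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper, total={6.25in, 9.49in}]{geometry}

\def\R{\mathbb R}
\newcommand{\FBOX}{\hspace*{\fill}$\rule{0.17cm}{0.17cm}$}
\newcommand{\ol}{\overline}
\newcommand{\sh}{\mathbin{\sqcup\mkern-3mu\sqcup}}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{{+}}
\newcommand{\m}{{-}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cD}{{\mathcal D}}
\DeclareMathOperator{\conv}{conv}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
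\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Polymatroidal sign rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Alternating sign matrices and many of their extensions are defined by a sign rule: a set of words over $\{+,-\}$ with a common sum, one of which must be spelled by the non-zero entries of each line.
  We determine all sign rules to which polymatroid intersection applies.
  They are exactly the shuffle products of thirteen explicit rules.
  For these rules, we give a Frobenius--K\"onig-type condition and a polynomial algorithm for the existence of a subordinate of a given $(0,\pm1)$-matrix.
  For every other rule the problem is NP-hard, even if the columns are constrained only by their sums.

  We also decide which rules can be modeled by a flow network.
  Twelve of the thirteen can, and the exception describes toroidal alternating sign matrices without zero lines.
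  This locates the exact boundary between the polymatroidal and the network-flow approach of Borsik, Frank, Madarasi, and Tak\'acs within the class of sign rules.
  Their own candidate for separating the two approaches, the class of segment-bounded matrices, turns out to have a circulation model of linear size.
\end{abstract}

\section{Introduction}

An {\bf alternating sign matrix} (ASM) is a square $(0,\pm1)$-matrix in which every line (row or column), with its zeros erased, reads $\p$, or $\p\m\p$, or $\p\m\p\m\p$, and so on.
A {\bf subordinate} of a $(0,\pm1)$-matrix $X$ arises from $X$ by changing some entries to $0$.
The convex hull of ASMs was described by Behrend and Knight~\cite{BK} and by Striker~\cite{St}.
Brualdi and Dahl asked which matrices have an ASM subordinate~\cite{BD24}, and conjectured that every $k$-regular ASM is the sum of $k$ pattern-disjoint ASMs~\cite{BD23}.

Borsik, Frank, Madarasi, and Tak\'acs~\cite{BFMT} settled both problems in the wider class of prefix-bounded matrices.
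They used two methods, the intersection of g-polymatroids and network flows, and both work for the whole class.
They also introduced segment-bounded matrices, for which they found only the first method applicable, see~\cite[Remark~5.4]{BFMT}.

Many of the matrix classes involved are defined in the same way as ASMs: the sum of each line is fixed, and a condition is imposed on the word formed by its non-zero entries.
We call such a condition a {\bf sign rule}.
The $k$-regular ASMs, the bordered ASMs of Brualdi and Kim~\cite{BKim}, and the $(0,\pm1)$-valued segment-bounded matrices with given line sums are all of this kind.
So are the {\bf toroidal ASMs} of Ernst et al.~\cite{ELOSZ}, whose lines alternate in sign and have sum $0$.
These classes were found one at a time, which suggests looking for the complete list.

\medskip
{\it Which sign rules can be handled by polymatroid intersection, and is there one among them that cannot be handled by network flows?}
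\medskip

We answer both parts, assuming nothing about the set of allowed words apart from their common sum.
Theorem~\ref{thm:main} states that a rule is polymatroidal if and only if it is a shuffle product of copies of the thirteen rules in Table~\ref{tab}.
These are built from single letters, alternating words, and Dyck words, and a Dyck word is itself a shuffle of alternating words.
Thus alternation is the only way in which a polymatroidal rule can depend on the order of the entries.
For the rules on this list, Theorem~\ref{thm:FK} extends the solution of the subordinate problem given in~\cite[Corollary~6.5]{BFMT}.
For all other rules, the problem is NP-hard by Theorem~\ref{thm:hard}.

Theorem~\ref{thm:net} answers the second part.
A rule has a network model if and only if it can be written as a shuffle product that avoids one particular member $\cW$ of the list, which consists of the non-empty alternating words of even length.
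For example, it can be decided in polynomial time whether $X$ contains a toroidal ASM without zero lines, although a line of such a matrix cannot be modeled by a network.
Small changes of this rule lead to both other possibilities: allowing the empty word gives a network rule, while prescribing the first sign gives an NP-hard one.
Segment-bounded matrices, on the other hand, do have a network model, see Remark~\ref{rem:seg}.

\medskip

The matroids behind the individual rules are familiar.
Bounds on prefixes lead to lattice path matroids~\cite{Ar,BMN}, their cyclic versions lead to multi-path matroids such as whirls~\cite{BG}, and $\cW$ leads to wheels.
Our obstruction to networks is a quantitative form of the classical fact that gammoids are strongly base orderable while the circuit matroid of $K_4$ is not, see~\cite[Chapter~42]{Sch}.
Constraints on the number of chosen entries, rather than on their order, were classified in the general factor theory of Lov\'asz~\cite{Lo} and Cornu\'ejols~\cite{Co}.
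The principle that a failure of the exchange axiom yields NP-hardness appears there and in the work of Feder~\cite{Fe}.
We are not aware of an earlier classification for ordered constraints.

Section~\ref{sec:profile} attaches a function, called the profile, to each rule, and Section~\ref{sec:special} computes it for the thirteen elementary rules.
The classification is proved in Section~\ref{sec:class} and applied to matrices in Section~\ref{sec:matrices}.
Section~\ref{sec:flows} treats network rules.

\subsection{Preliminaries}

We write $[n]\coloneqq\{1,\dots,n\}$ and $\widetilde x(Z)\coloneqq\sum[x_i:i\in Z]$.
If $b$ is a submodular function on a ground set $S$ with $b(\emptyset)=0$ and $b(S)$ finite, then
\[
  B(b)\coloneqq\{x\in\R^S:\ \widetilde x(S)=b(S),\ \widetilde x(Z)\le b(Z)\hbox{ for every }Z\subseteq S\}
\]
is a {\bf base-polyhedron}, and $b(Z)=\sup\{\widetilde x(Z):x\in B(b)\}$.
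The empty set counts as a base-polyhedron.
The {\bf aggregate} of $B(b)$ with respect to a partition $\{C_1,\dots,C_k\}$ of $S$ is its image under $x\mapsto(\widetilde x(C_1),\dots,\widetilde x(C_k))$.

By a {\bf network} we mean a digraph with real or infinite lower and upper bounds on its arcs, distinct terminal nodes $t_1,\dots,t_n$, and a prescribed net out-flow, the {\bf supply}, at every other node.
Its {\bf terminal polyhedron} consists of the vectors of net out-flows at $t_1,\dots,t_n$ of the feasible flows.
For Parts (A) and (B) below, see~\cite{Fr}; Part (C) is from~\cite{GGMS}.

\begin{proposition}\label{prop:base}
  {\bf (A)} \ Sums and aggregates of integral base-polyhedra, and their intersections with integral boxes, are integral base-polyhedra.
  Every integral point of a sum is the sum of integral points of the summands.
  The aggregate of $B(b)$ is defined by the function $Z\mapsto b(\bigcup_{i\in Z}C_i)$, and each of its integral points is the image of an integral point of $B(b)$.

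  \noindent{\bf (B)} \ A terminal polyhedron is a base-polyhedron.
  If the finite bounds and the supplies are integers, then it is integral, and each of its integral points belongs to an integral flow.

  \noindent{\bf (C)} \ A polytope whose vertices are vertices of an integral unit cube is a base-polyhedron if and only if each of its edges is parallel to the difference of two unit vectors.
  \FBOX
\end{proposition}

We use the intersection theorem of Edmonds~\cite{Ed} in the form of~\cite[Corollary~4.4]{BFMT}; for the algorithm, see~\cite{Sch}.

\begin{proposition}\label{prop:inter}
  Let $b_1,b_2$ be integer-valued submodular functions with $b_i(\emptyset)=0$ and $b_i(S)=H$, and let $f\le g$ be integer vectors.
  Then $\{x\in B(b_1)\cap B(b_2):f\le x\le g\}$ is an integral polyhedron, which is non-empty if and only if
  \begin{equation}\label{eq:inter}
    H\le b_1(Z_1)+b_2(Z_2)+\widetilde g(\ol{Z_1}\cap\ol{Z_2})-\widetilde f(Z_1\cap Z_2)
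  \end{equation}
  for every $Z_1,Z_2\subseteq S$.
  Given evaluation oracles for $b_1$ and $b_2$, an integral point of minimum linear cost can be found in polynomial time.
  \FBOX
\end{proposition}

\section{Sign rules and their profiles}\label{sec:profile}

All words are over the alphabet $\{+,-\}$, and we identify them with $\pm1$-vectors.
The empty word is $\eps$.
A word $x$ has length $|x|$, sum $s(x)$, and $|x|_-$ negative letters.
A {\bf subword} arises by deleting arbitrary letters, whereas a {\bf segment} consists of consecutive letters.
The {\bf shape} of a word is obtained by shrinking each run of equal letters to one letter.

A {\bf sign rule}, or simply a {\bf rule}, is a non-empty set $\cL$ of words with a common sum $r$.
A $(0,\pm1)$-vector {\bf obeys} $\cL$ if its non-zero entries form a word of $\cL$.
For a word $w$, let $T(w)$ be the box of vectors $x$ for which each $x_i$ lies between $0$ and $w_i$, and let $\cL[w]$ be the set of integral points of $T(w)$ that obey $\cL$.
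These are the admissible subordinates of a line whose non-zero entries form $w$.

The rule $\cL$ is {\bf polymatroidal} if $\conv\cL[w]$ is a base-polyhedron for every $w$.
Equivalently, whenever $\cL[w]\neq\emptyset$, the sets
\begin{equation}\label{eq:bases}
  \{i:x_i=+1\}\cup\{i:w_i=-1,\ x_i=0\}\qquad(x\in\cL[w])
\end{equation}
are the bases of a matroid.
We call $\cL$ a {\bf network rule} if $\conv\cL[w]$ is a terminal polyhedron for every $w$.
Every network rule is polymatroidal by Proposition~\ref{prop:base}.

A word is {\bf of type} $y=y_1\cdots y_k$ if it equals $y_1^{m_1}\cdots y_k^{m_k}$ for some integers $m_i\ge0$.
The {\bf profile} of $\cL$ is the function
\[
  h(y)=h_\cL(y)\coloneqq\sup\{|z|-|x|_-:\ x\in\cL,\ z\hbox{ is a subword of $x$ of type }y\},
\]
which may take the value $+\infty$.
It depends only on the shape of $y$, and it does not decrease when letters are inserted into $y$.
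With $\mu\coloneqq\min\{|x|_-:x\in\cL\}$, we have
\[
  h(\eps)=-\mu,\qquad h(\m)=0,\qquad h(\p)=r.
\]
For $k\ge1$, a longest subword of type $y_1\cdots y_k$ is obtained by cutting $x$ into $k$ possibly empty segments $x^1,\dots,x^k$ and taking all letters $y_i$ from $x^i$.
Hence
\begin{equation}\label{eq:blocks}
  h(y_1\cdots y_k)=\sup\Bigl\{\sum[s(x^i):y_i=\p]\ :\ x^1\cdots x^k\in\cL\Bigr\}.
\end{equation}
We reserve the notation
\[
  \alpha\coloneqq h(\p\m),\qquad \beta\coloneqq h(\m\p),\qquad \gamma\coloneqq h(\m\p\m),\qquad \delta\coloneqq h(\p\m\p).
\]
By~\eqref{eq:blocks}, $\alpha$, $\beta$, and $\gamma$ are the suprema of the prefix, suffix, and segment sums of the words of $\cL$, and $r-\delta$ is the infimum of the segment sums.

For a set $Z$ of positions of $w$, let $w_Z$ be the subword formed by the positive letters inside $Z$ and the negative letters outside $Z$.
Every subword of $w$ has this form.
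If $x$ is an integral point of $T(w)$, and $z$ consists of its non-zero entries at the positions of $w_Z$, then
\begin{equation}\label{eq:xZ}
  \widetilde x(Z)=|z|-|x|_-.
\end{equation}
In particular, $\widetilde x(Z)\le h(w_Z)$ for $x\in\cL[w]$.

\begin{lemma}\label{lem:key}
  Let $\cL$ be a polymatroidal rule with profile $h$.

  \noindent{\bf (A)} \ For every word $y$, the set function $Z\mapsto h(y_Z)$ satisfies the submodular inequality.

  \noindent{\bf (B)} \ A word $y$ with sum $r$ belongs to $\cL$ if and only if $|z|-|y|_-\le h(z)$ for every subword $z$ of $y$.
  In particular, a polymatroidal rule is determined by its profile.
\end{lemma}
\begin{proof}
  Let $y=y_1\cdots y_n$.
  For a large integer $N$, put $E\coloneqq(\p\m)^N$ and
  \[
    w\coloneqq E\,(y_1E)^N(y_2E)^N\cdots(y_nE)^N.
  \]
  Partition the positions of $w$ into classes $C_1,\dots,C_n,C_+,C_-$, where $C_i$ holds the $N$ copies of $y_i$, while $C_+$ and $C_-$ hold the positive and the negative letters of the copies of $E$.
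  Every word of length at most $N$ is a subword of $E$.
  Thus $\cL[w]\ne\emptyset$, and $b_N(U)\coloneqq\max\{\widetilde x(U):x\in\cL[w]\}$ is submodular.

  For $Z\subseteq[n]$, let $\widehat Z\coloneqq C_-\cup\bigcup_{i\in Z}C_i$.
  The word $w_{\widehat Z}$ is $y_Z$ with each letter repeated $N$ times, so $b_N(\widehat Z)\le h(y_Z)$.
  Conversely, let $x\in\cL$ with $|x|\le N$, and let $z$ be a subword of $x$ of type $y_Z$.
  We can embed $x$ into $w$ by placing $z$ at positions of $w_{\widehat Z}$ and all other letters in copies of $E$.
  By~\eqref{eq:xZ}, this gives $b_N(\widehat Z)\ge|z|-|x|_-$.
  Therefore
  \begin{equation}\label{eq:lim}
    \lim_{N\to\infty}b_N(\widehat Z)=h(y_Z).
  \end{equation}
  Since $Z\mapsto\widehat Z$ preserves unions and intersections, Part (A) follows.

  In Part (B), necessity holds by the definition of $h$.
  Suppose that $y$ satisfies the condition.
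  By~\eqref{eq:xZ} and~\eqref{eq:lim}, for large $N$ we have $\widetilde y(Z)\le b_N(\widehat Z)$ for all $Z\subseteq[n]$.
  The vectors of $\cL[w]$ are non-negative on $C_+$ and non-positive on $C_-$, so $b_N$ does not decrease if $C_+$ is added to $\widehat Z$, or $C_-$ is removed, or both.
  Hence the vector $(y,0,0)$ satisfies all the constraints of the aggregate of $B(b_N)$.
  By Proposition~\ref{prop:base}, there is an $x\in\cL[w]$ with $\widetilde x(C_i)=y_i$ for $i\in[n]$ and $\widetilde x(C_+)=\widetilde x(C_-)=0$.
  This vector has one non-zero entry in each $C_i$ and no others, so $y\in\cL$.
\end{proof}

Write $y-i$ for the word obtained by deleting the letter at position $i$.
Adding a position to $Z$ inserts a letter into $y_Z$ if that letter is positive, and deletes one if it is negative.
Thus Part (A) gives, for distinct positions $i$ and $j$,
\begin{equation}\label{eq:local}
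  \begin{cases}
    h(y)+h(y-i-j)\le h(y-i)+h(y-j)&\hbox{if }y_i=y_j,\\
    h(y)+h(y-i-j)\ge h(y-i)+h(y-j)&\hbox{if }y_i\ne y_j.
  \end{cases}
\end{equation}
Taking $y=\p\m$ and $y=\m\p$ yields the second inequality in
\begin{equation}\label{eq:mu}
  \max\{0,-r\}\le\mu\le\min\{\alpha,\beta\}-r,
\end{equation}
and the first one is obvious.

\section{Special sign rules}\label{sec:special}

\subsection{Shuffle products}

The {\bf shuffle product} $\cL\sh\cM$ consists of the words whose letters can be partitioned into a subword in $\cL$ and a subword in $\cM$.
It is commutative and associative.
We write $\cL^k$ for the shuffle product of $k$ copies of $\cL$; the empty product is $\{\eps\}$.

\begin{lemma}\label{lem:shuffle}
  We have $h_{\cL\sh\cM}=h_\cL+h_\cM$.
  A shuffle product of polymatroidal rules is polymatroidal, and a shuffle product of network rules is a network rule.
\end{lemma}
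\begin{proof}
  The value $\mu$ is clearly additive.
  Cutting a shuffle of two words into $k$ segments cuts both words into $k$ segments.
  Conversely, two words cut into $k$ segments each can be shuffled segment by segment.
  So~\eqref{eq:blocks} gives the first statement.

  If $\cL=\cL_1\sh\cdots\sh\cL_k$, then $\cL[w]=(\cL_1[w]+\dots+\cL_k[w])\cap T(w)$.
  For polymatroidal factors, Proposition~\ref{prop:base} implies that
  \begin{equation}\label{eq:sum}
    \conv\cL[w]=(\conv\cL_1[w]+\dots+\conv\cL_k[w])\cap T(w),
  \end{equation}
  and that this is a base-polyhedron.
  Given networks for the summands, identify their $i$-th terminals into a node of supply $0$, and attach a new terminal $t_i$ by an arc entering this node whose flow must lie between $0$ and $w_i$.
  The resulting terminal polyhedron is~\eqref{eq:sum}.
\end{proof}

\subsection{Elementary rules}

The thirteen {\bf elementary rules} are listed in Table~\ref{tab}, where a star allows any number of repetitions, including none.
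The four rules $\cP_1,\cN_1,\cA,\cA'$ correspond to the four border types of~\cite{BKim}, with $\cP_1$ being the rule of ASMs, and $\cC$ is the rule of toroidal ASMs.
For a non-empty word $y$, let $d$ and $d'$ count its segments $\p\m$ and $\m\p$, respectively.
Let $\varphi,\lambda,u,v\in\{0,1\}$ indicate, in this order, that $y$ starts with $+$, ends with $+$, contains a $+$, and contains no $-$.

\begin{table}[ht]
  \centering
  \renewcommand{\arraystretch}{1.15}
  \begin{tabular}{|l|l|l|c|}
    \hline
    rule & words & $h(y)$ for $y\ne\eps$ & $\mu$\\
    \hline
    $\cP_0$ & $\p$ & $u$ & $0$\\
    $\cN_0$ & $\m$ & $-v$ & $1$\\
    $\cP_1$ & $\p(\m\p)^*$ & $d+\lambda$ & $0$\\
    $\cN_1$ & $\m(\p\m)^*$ & $d-\varphi$ & $1$\\
    $\cA$ & $(\p\m)^*$ & $d$ & $0$\\
    $\cA'$ & $(\m\p)^*$ & $d-\varphi+\lambda$ & $0$\\
    $\cO_{00},\cO_{01},\cO_{10}$ & $\cO_{ij}=\{\eps\}\cup(\cP_i\sh\cN_j)$ & $h_{\cP_i}+h_{\cN_j}$ & $0$\\
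    $\cC$ & $\cA\cup\cA'$ & $d+(1-\varphi)\lambda$ & $0$\\
    $\cW$ & $\cC-\{\eps\}$ & $d+(1-\varphi)\lambda$ & $1$\\
    $\cD$ & sum $0$, all prefix sums $\ge0$ & $0$ if $d=0$, else $+\infty$ & $0$\\
    $\cD'$ & sum $0$, all prefix sums $\le0$ & $0$ if $d'=0$, else $+\infty$ & $0$\\
    \hline
  \end{tabular}
  \caption{The elementary rules and their profiles.}\label{tab}
\end{table}

The profiles follow from~\eqref{eq:blocks}.
The words of $\cP_1,\cN_1,\cA,\cA'$ are the walks on the levels $\{0,1\}$ from $i$ to $j$, where $(i,j)=(0,1),(1,0),(0,0),(1,1)$, respectively.
The levels at the inner cutting points can be chosen freely, which gives $d-i\varphi+j\lambda$.
The profile of a union is the maximum of the profiles, and a rule with $r=0$ has $h(y)\ge0$ for $y\neq\eps$.
This settles $\cC$, $\cW$, and $\cO_{ij}$.
The remaining four rows are immediate.

\begin{lemma}\label{lem:elem}
  {\bf (A)} \ Every elementary rule other than $\cW$ is a network rule.
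  For a word of length $n$, the network can be chosen with integer data and $O(n)$ arcs.

  \noindent{\bf (B)} \ The rule $\cW$ is polymatroidal.
\end{lemma}
\begin{proof}
  (A) \ In the basic networks below, each terminal $t_k$ is either isolated or incident to a single, leaving arc whose flow lies between $0$ and $w_k$.
  Unspecified supplies are $0$.
  By Proposition~\ref{prop:base}, it suffices to check that the integral flows produce exactly $\cL[w]$.

  For $\cP_0$, join the terminals of the positive letters to one node of supply $-1$.
  For $\cN_0$, join those of the negative letters to one node of supply $+1$.
  For the walks from level $i$ to level $j$, take a directed path $v_0,v_1,\dots,v_{n+1}$ with bounds $[0,1]$, join $t_k$ to $v_k$, and give supply $i$ to $v_0$ and $-j$ to $v_{n+1}$.
  The arc $v_kv_{k+1}$ then carries $i+x_1+\dots+x_k$, as in~\cite[Section~7]{BFMT}.
  The same path with zero supplies and bounds $[0,+\infty)$ or $(-\infty,0]$ serves for $\cD$ or $\cD'$.
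  For $\cC$, identify $v_0$ and $v_{n+1}$ in the network of $\cA$.

  For $\cO_{ij}$, form the network of $\cP_i\sh\cN_j$ as in Lemma~\ref{lem:shuffle}, and add an arc with bounds $[0,1]$ from the node of supply $+1$ to the node of supply $-1$.
  The flows with value $0$ on this arc produce $\cP_i\sh\cN_j$.
  Those with value $1$ produce $\{\eps\}$ if $i=j=0$, and $\cA$ otherwise.
  This is correct because $\eps\in\cA\subseteq\cO_{01}\cap\cO_{10}$.

  \medskip

  (B) \ We may assume that $w$ has a negative letter, since otherwise $\cW[w]=\emptyset$.
  Form a circuit, the rim, whose edges are the negative positions of $w$ in their cyclic order.
  Each positive position lies cyclically between two consecutive negative ones; represent it by a spoke from a hub to the corresponding node of the rim.
  The edge set~\eqref{eq:bases} is a spanning tree if and only if it omits a rim edge and contains exactly one spoke to each remaining piece of the rim.
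  In other words, $x$ has an entry $-1$, and exactly one $+1$ lies between any two cyclically consecutive entries $-1$.
  This means that $x$ obeys $\cW$.
\end{proof}

\section{The classification of polymatroidal rules}\label{sec:class}

A rule is {\bf bounded} if $\alpha$ and $\beta$ are finite.
In this case all prefix sums lie in $[r-\beta,\alpha]$, so $h$ is finite by~\eqref{eq:blocks}.
We define $a\coloneqq h(\p\m\p\m)-\alpha$ and
\begin{equation}\label{eq:param}
  \begin{aligned}
    p&\coloneqq\gamma-\alpha,&\qquad q&\coloneqq\delta-\alpha,&\qquad t&\coloneqq\gamma+\delta-\alpha-\beta,\\
    c&\coloneqq a-t,& k&\coloneqq\gamma-a,& \ell&\coloneqq\delta-a-r.
  \end{aligned}
\end{equation}
The two inequalities in~\eqref{eq:local} point in opposite directions.
The next lemma uses this to show that the profile grows linearly with the number of sign changes.

\begin{lemma}\label{lem:linear}
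  For a bounded polymatroidal rule, the numbers in~\eqref{eq:param} are non-negative, $p,q\le t$, and every non-empty word $y$ satisfies
  \begin{equation}\label{eq:formula}
    h(y)=(td-p\varphi+q\lambda)+c\,\bigl(d+(1-\varphi)\lambda\bigr)+ku-\ell v.
  \end{equation}
\end{lemma}
\begin{proof}
  For $y\ne\eps$, let $y^\uparrow$ be the alternating word that starts with the same letter as $y$ and is two letters longer than the shape of $y$.
  Replacing any letter $\sigma$ of $y$ by $\sigma\ol\sigma\sigma$, where $\ol\sigma$ is the opposite letter, gives a word of shape $y^\uparrow$.
  Put $\Delta(y)\coloneqq h(y^\uparrow)-h(y)$.

  Let $y'$ arise from $y$ by inserting a letter $\tau$, and choose a letter $\sigma$ of $y$.
  Replace this letter by $\sigma\ol\sigma\sigma$ in $y'$, and apply~\eqref{eq:local} to the two inserted letters $\tau$ and $\ol\sigma$.
  We obtain
  \begin{equation}\label{eq:Delta}
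    \Delta(y')\le\Delta(y)\ \hbox{ if }\tau\ne\sigma,\qquad \Delta(y')\ge\Delta(y)\ \hbox{ if }\tau=\sigma.
  \end{equation}
  If $y$ contains both letters, then both choices of $\sigma$ are available, and so $\Delta(y')=\Delta(y)$.
  Every word containing both letters arises by insertions from $\p\m$ or from $\m\p$, and $\p\m\p$ arises from each of these.
  Hence $\Delta=a$ on all such words.

  Applying~\eqref{eq:Delta} to $y'=\p\m$ with $y=\m$ and with $y=\p$ gives $a\le\gamma$ and $a\le\delta-r$, that is, $k,\ell\ge0$.
  Applying~\eqref{eq:local} to the first and last letters of $\p\m\p\m$ gives $\alpha+a+\beta\ge\gamma+\delta$, that is, $c\ge0$.
  The numbers $p$, $q$, $t-p=\delta-\beta$, and $t-q=\gamma-\beta$ are non-negative since $h$ is monotone.

  By~\eqref{eq:param}, the right-hand side of~\eqref{eq:formula} takes the values $r,0,\alpha,\beta,\gamma,\delta$ on the words $\p$, $\m$, $\p\m$, $\m\p$, $\m\p\m$, $\p\m\p$.
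  Both sides depend only on the shape, and both grow by $a=t+c$ when a word $y$ containing both letters is replaced by $y^\uparrow$.
  This proves~\eqref{eq:formula}.
\end{proof}

\begin{theorem}\label{thm:main}
  A sign rule is polymatroidal if and only if it is a shuffle product of finitely many elementary rules.
\end{theorem}
\begin{proof}
  Sufficiency follows from Lemmas~\ref{lem:shuffle} and~\ref{lem:elem}.
  To prove necessity, let $\cL$ be polymatroidal.
  By Lemma~\ref{lem:key}, it is enough to find a shuffle product of elementary rules with the same profile.

  \medskip

  {\bf Case 1.} \ $\cL$ is not bounded.
  Then $h=+\infty$ on all shapes of length at least three, since these contain both $\p\m$ and $\m\p$.
  Let $e\coloneqq\min\{\alpha,\beta\}-r-\mu$ if this is finite, and $e\coloneqq0$ otherwise.
  By~\eqref{eq:mu}, the exponents in
  \[
    \cP_0^{\,\mu+r}\sh\cN_0^{\,\mu}\sh\cO_{00}^{\,e}
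  \]
  are non-negative.
  The profile of this product is $-\mu$, $r$, $0$ on the shapes $\eps$, $\p$, $\m$, and $\mu+r+e$ on all others.
  Adding a factor $\cD$ if $\alpha=+\infty$, and a factor $\cD'$ if $\beta=+\infty$, gives the profile of $\cL$.

  \medskip

  {\bf Case 2.} \ $\cL$ is bounded.
  Let $\nu\coloneqq\min\{p,t-q\}$ and
  \begin{equation}\label{eq:M}
    \cM\coloneqq\cP_1^{\,q-p+\nu}\sh\cN_1^{\,\nu}\sh\cA^{\,t-q-\nu}\sh(\cA')^{\,p-\nu}\sh\cW^{\,c}\sh\cP_0^{\,k}\sh\cN_0^{\,\ell}.
  \end{equation}
  The exponents are non-negative by Lemma~\ref{lem:linear}; note that $q-p+\nu=\min\{q,t-p\}$.
  Table~\ref{tab} and~\eqref{eq:formula} show that $h_\cM=h_\cL$ on non-empty words.
  Since $\alpha-r=t-q+c+\ell$ and $\beta-r=p+c+\ell$, the minimum number of negative letters in $\cM$ is
  \[
    \nu+c+\ell=\min\{\alpha,\beta\}-r,
  \]
  which is the upper bound in~\eqref{eq:mu}.

  We now modify the product step by step.
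  First replace the factors $\cW$ by $\cC$, one at a time.
  Then, as long as there are both a factor $\cP_i$ and a factor $\cN_j$, replace such a pair by $\cO_{ij}$, or by $\cA\sh\cA'$ if $i=j=1$.
  By Table~\ref{tab}, each step preserves the profile on non-empty words and lowers the minimum number of negative letters by one.
  The number of factors $\cP_i$ minus the number of factors $\cN_j$ is always $r$, so at the end this minimum is $\max\{0,-r\}$.
  By~\eqref{eq:mu}, it equals $\mu$ at some stage, and the product at that stage has the profile of $\cL$.
\end{proof}

\begin{remark}\label{rem:non}
  Two natural rules are missing from the list.
  The rule $\cA-\{\eps\}$, which prescribes the first and the last sign of a non-zero line, has $\mu=1$ and $\beta=r=0$, violating~\eqref{eq:mu}.
  The rule of ASM lines with at most $j$ negative entries, where $j\ge1$ is fixed, has $a=1$ although its profile is bounded above, contradicting Lemma~\ref{lem:linear}.
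  $\bullet$
\end{remark}

\section{Subordinates obeying sign rules}\label{sec:matrices}

\subsection{Polymatroidal rules}

Let $X$ be an $m\times n$ $(0,\pm1)$-matrix, and let $S$ be the set of its non-zero positions.
Assign a rule to each line; different lines may have different rules.
We assume that the sums prescribed for the rows and those prescribed for the columns have the same total $H$.
A subordinate of $X$ is {\bf feasible} if each of its lines obeys the assigned rule.

For $Y\subseteq S$, the entries of $X$ at the positions of $Y$ form a possibly empty word in each row.
Evaluate the profile of the rule of that row on this word, and let $h^1(Y)$ be the sum of these $m$ values.
Define $h^2(Y)$ in the same way for the columns.

\begin{theorem}\label{thm:FK}
  Suppose that all the rules are polymatroidal.
  Then $X$ has a feasible subordinate if and only if
  \begin{equation}\label{eq:FK}
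    h^1(Y_1)+h^2(Y_2)+|S-(Y_1\cup Y_2)|\ge H
  \end{equation}
  for every $Y_1,Y_2\subseteq S$.
  If each rule is given by the multiplicities of its elementary factors, then a feasible subordinate of minimum linear cost can be found in polynomial time.
\end{theorem}
\begin{proof}
  A feasible subordinate with $\rho$ negative entries has $H+2\rho$ non-zero entries.
  By the definition of the profile, at most $\rho+h^i(Y_i)$ of them lie in $Y_i$.
  This proves the necessity of~\eqref{eq:FK}.

  For sufficiency, we first make the profiles finite.
  For a large integer $K$, replace the factors $\cD$ and $\cD'$ by $\cA^K$ and $(\cA')^K$.
  A word of $\cD$ of length at most $K$ lies in $\cA^K\subseteq\cD$, as one sees by sorting its letters according to the two levels that they connect, and similarly for $\cD'$.
  So for $K\ge\max\{m,n\}$ the feasible subordinates do not change.
  The new factors have profiles $Kd$ and $Kd'$, hence~\eqref{eq:FK} remains valid if $K$ is large enough.

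  For $Z\subseteq S$, let $Y(Z)$ consist of the positive positions inside $Z$ and the negative positions outside $Z$, and put $b_i(Z)\coloneqq h^i(Y(Z))$.
  Let $f\coloneqq\min\{X,0\}$ and $g\coloneqq\max\{X,0\}$ entrywise.
  Then~\eqref{eq:FK} for $Y_i=Y(Z_i)$ is exactly~\eqref{eq:inter}.
  By monotonicity of the profiles, $b_i(\emptyset)\le0$ and $b_i(S)\le H$, and the cases $\{Z_1,Z_2\}=\{\emptyset,S\}$ of~\eqref{eq:inter} force equality here.
  The functions $b_i$ are submodular by Lemma~\ref{lem:key}(A), and $B(b_1)$ and $B(b_2)$ are direct sums over the rows and over the columns, respectively.
  By Lemma~\ref{lem:key}(B) and~\eqref{eq:xZ}, the feasible subordinates are the integral points of $B(b_1)\cap B(b_2)$ between $f$ and $g$.
  Proposition~\ref{prop:inter} now gives sufficiency.
  It also gives the algorithm: take $K\coloneqq\max\{m,n\}$, evaluate $b_1$ and $b_2$ from Table~\ref{tab}, and report infeasibility at once unless $b_i(\emptyset)=0$ and $b_i(S)=H$.
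\end{proof}

Let $\chi^1(Y)$ be the total number of sign changes among the entries at the positions of $Y$ when each row is read cyclically, and define $\chi^2(Y)$ likewise for the columns.
The profile of $\cW$ is half the number of cyclic sign changes on non-empty words, and $-1$ on $\eps$.
Thus we obtain the following.

\begin{corollary}
  The matrix $X$ has a subordinate which is a toroidal ASM without zero lines if and only if, for every $Y_1,Y_2\subseteq S$, the number of rows disjoint from $Y_1$ plus the number of columns disjoint from $Y_2$ is at most
  $\frac12\chi^1(Y_1)+\frac12\chi^2(Y_2)+|S-(Y_1\cup Y_2)|$.
  \FBOX
\end{corollary}

\subsection{All other rules}

\begin{theorem}\label{thm:hard}
  Fix a sign rule $\cL$.
  Given a $(0,\pm1)$-matrix $X$ and an integer for each column, consider the problem of deciding whether $X$ has a subordinate with these column sums whose rows obey $\cL$.
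  This problem is solvable in polynomial time if $\cL$ is a shuffle product of elementary rules, and it is NP-hard otherwise.
\end{theorem}
\begin{proof}
  The set of all words with a given sum is the shuffle product of $\cD\sh\cD'$ and a power of $\cP_0$ or $\cN_0$.
  So the first statement is a special case of Theorem~\ref{thm:FK}.

  Otherwise $\cL$ is not polymatroidal, by Theorem~\ref{thm:main}.
  By Proposition~\ref{prop:base}(C), there is a word $w$ such that $\conv\cL[w]$ has an edge $[y,z]$ which is not parallel to the difference of two unit vectors.
  The $(0,\pm1)$-vector $z-y$ has sum $0$, so it has at least four non-zero entries.
  Fix three of their positions $i_1,i_2,i_3$.

  We reduce from $3$-dimensional matching~\cite{Ka}.
  Let $E\subseteq V_1\times V_2\times V_3$ be a set of triples, where $|V_1|=|V_2|=|V_3|=\kappa\le|E|$.
  The matrix $X$ has one row for each triple, and its columns form $|w|$ consecutive groups.
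  Group $i_j$ has one column for each element of $V_j$, and every other group is a single column.
  The row of a triple has exactly one non-zero entry in group $i$, namely $w_i$; in group $i_j$, this entry is in the column of the $j$-th element of the triple.
  For a column of group $i$ with $\omega$ non-zero entries, prescribe the sum $\omega y_i+\theta(z_i-y_i)$, where $\theta\coloneqq1$ if $i\in\{i_1,i_2,i_3\}$ and $\theta\coloneqq\kappa$ otherwise.

  Given a perfect matching, choosing $z$ in its rows and $y$ in the other rows yields the desired subordinate.
  Conversely, view the rows of such a subordinate as elements of $\cL[w]$.
  Their sum is $|E|y+\kappa(z-y)$, so their average lies on $[y,z]$.
  As this edge is a face, every row lies on it, and hence equals $y$ or $z$.
  The column sums in the groups $i_1,i_2,i_3$ now say that the rows equal to $z$ form a perfect matching.
\end{proof}

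\section{Sign rules and feasible circulations}\label{sec:flows}

\subsection{The characterization of network rules}

Factorizations into elementary rules are not unique, and a factor $\cW$ can sometimes be avoided.
For instance, $\cW\sh\cO_{00}=\cC\sh\cP_0\sh\cN_0$.
The next theorem shows that a single inequality decides when this is possible, and that otherwise no network exists, whatever its size and even with non-integral data.

\begin{theorem}\label{thm:net}
  For a sign rule $\cL$, the following conditions are equivalent.

  \noindent{\bf (A)} \ $\cL$ is a network rule.

  \noindent{\bf (B)} \ $\cL$ is a shuffle product of elementary rules other than $\cW$.

  \noindent{\bf (C)} \ $\cL$ is polymatroidal and, if it is bounded, then
  \begin{equation}\label{eq:net}
    \mu\le\ell+\min\{p,t-q\}.
  \end{equation}
  In particular, $\cW$ is not a network rule.
\end{theorem}
\begin{proof}
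  In the proof of Theorem~\ref{thm:main}, Case 1 does not use $\cW$, and in Case 2 all factors $\cW$ have disappeared once the minimum number of negative letters has dropped to $\ell+\nu$.
  Thus (C) implies (B).
  By Lemmas~\ref{lem:shuffle} and~\ref{lem:elem}, (B) implies (A).
  For $\cW$, the two sides of~\eqref{eq:net} are $1$ and $0$.
  It remains to prove~\eqref{eq:net} for a bounded network rule $\cL$.

  The rule $\cM$ of~\eqref{eq:M} satisfies $h_\cM\le h_\cL$, so $\cM\subseteq\cL$ by Lemma~\ref{lem:key}(B).
  We claim that $\cM$ contains the words
  \[
    x\coloneqq\m^{\,p}\ \p^{\,a+k}\ \m^{\,a}\ \p^{\,a}\ \m^{\,a+\ell}\ \p^{\,q}\qquad\hbox{and}\qquad y\coloneqq\p^{\,\alpha}\ \m^{\,\alpha-r}.
  \]
  For $x$, each of the $t+c=a$ factors other than $\cP_0$ and $\cN_0$ contributes $\p\m\p\m$.
  This is preceded by $\m$ for the $p$ factors $\cN_1,\cA'$, and followed by $\p$ for the $q$ factors $\cP_1,\cA'$.
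  The factors $\cP_0$ and $\cN_0$ supply the remaining letters.
  For $y$, the factors $\cP_i$ contribute $\p$, the factors $\cN_j$ contribute $\m$, the factors $\cA$ and $\cW$ contribute $\p\m$, and the factors $\cA'$ contribute $\eps$.
  This gives $t-p+c+k=\alpha$ positive letters, as required.

  Let $w$ be obtained by inserting $y$ between the third and the fourth block of $x$.
  Denote the eight (possibly empty) blocks of positions of $w$, from left to right, by
  \[
    B_1,\ B_2,\ B_3,\ U,\ V,\ B_4,\ B_5,\ B_6.
  \]
  We regard $x$ as the element of $\cL[w]$ supported on the blocks $B_i$, and $y$ as the one supported on $U\cup V$.
  In a network with terminal polyhedron $\conv\cL[w]$, let $F_x$ and $F_y$ be feasible flows belonging to $x$ and $y$.
  Decompose $F_y-F_x$ into weighted circuits and paths that traverse each arc in the direction given by the sign of $F_y-F_x$.
  The paths lead from terminals in $B_1\cup B_3\cup B_5\cup U$ to terminals in $B_2\cup B_4\cup B_6\cup V$.
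  Let $\pi(I,J)$ be the total weight of the paths from $I$ to $J$.
  Then
  \begin{equation}\label{eq:marg}
    \begin{cases}
      \pi(U,V)+\pi(U,B_4)+\pi(U,B_2\cup B_6)=\alpha,\\
      \pi(U,V)+\pi(B_3,V)+\pi(B_1\cup B_5,V)=\alpha-r.
    \end{cases}
  \end{equation}

  If any collection of these paths is added to $F_x$, or subtracted from $F_y$, then the value on each arc stays between those of $F_x$ and $F_y$.
  The resulting flow is feasible, so its terminal vector lies in $\conv\cL[w]$.
  In this polytope, the sum over any segment is at most $\gamma=a+k$ and at least $r-\delta=-a-\ell$, and the sum over all negative positions is at most $-\mu$.

  The vector $x$ has sums $k$, $a$, and $-a$ on the segments $B_2\cup B_3\cup U$, \ $U\cup V\cup B_4$, and $B_3\cup U\cup V$.
  Consider the paths that start in the first segment and end outside it, those that start in the second and end outside it, and those that start outside the third and end in it.
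  Adding each of these three collections separately to $F_x$, we get
  \begin{align*}
    \pi(U,V)+\pi(U,B_4)+\pi(B_3,V)&\le a,\\
    \pi(U,B_2\cup B_6)&\le k,\\
    \pi(B_1\cup B_5,V)&\le\ell.
  \end{align*}
  Subtracting the paths from $U$ to $V$ from $F_y$, we get
  \[
    \pi(U,V)\le\alpha-r-\mu.
  \]
  By~\eqref{eq:marg}, the left-hand sides of these four inequalities add up to $2\alpha-r$.
  Therefore $\mu\le a+k+\ell-\alpha=\ell+p$.

  Reversing all words of $\cL$ gives another network rule.
  This exchanges $\alpha$ and $\beta$, and it preserves $r$, $\mu$, $\gamma$, $\delta$, and $a=\Delta(\p\m)=\Delta(\m\p)$.
  Hence it preserves $\ell$ and turns $p=\gamma-\alpha$ into $\gamma-\beta=t-q$.
  So $\mu\le\ell+t-q$ holds as well, which proves~\eqref{eq:net}.
\end{proof}

\subsection{Decompositions}

The following corollary extends the decomposition of $k$-regular ASMs~\cite[Corollary~5.5]{BFMT}, which is the case when every line has the rule $\cP_1$.

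\begin{corollary}\label{cor:dec}
  Suppose that a network rule is assigned to each line of an $m\times n$ $(0,\pm1)$-matrix $X$.

  \noindent{\bf (A)} \ The convex hull of the feasible subordinates of $X$ is a projection of a feasible circulation polyhedron with integer bounds and $O(mn)$ arcs.

  \noindent{\bf (B)} \ If each line of $X$ obeys the $k$-th shuffle power of its rule, where $k\geq1$, then $X$ is the sum of $k$ pattern-disjoint feasible subordinates.
\end{corollary}
\begin{proof}
  Factor each rule as in Theorem~\ref{thm:net}(B).
  In~\eqref{eq:sum}, $j$ equal summands are represented by a single network whose bounds and supplies are multiplied by $j$.
  Thus each line needs at most twelve of the networks of Lemma~\ref{lem:elem}.
  Reverse the arcs and negate the supplies in the networks of the columns.
  For each position in $S$, add an unbounded arc from its column terminal to its row terminal, and require flow conservation at both.
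  The flows on these arcs form exactly the vectors that lie in the polytope of every line.
  Supplies can be replaced by arcs with fixed flow from one extra node, and the resulting circulation polyhedron is integral.
  This proves (A).

  In (B), each line of $X/k$ is the average of $k$ vectors obeying its rule.
  So $X$ extends to a circulation that is feasible for the $k$-fold bounds, and since $X$ is integral, this circulation can be chosen integral.
  By the theorem of Baum and Trotter~\cite{BT}, it is the sum of $k$ integral feasible circulations.
  These give $k$ feasible subordinates with sum $X$, whose patterns are necessarily disjoint.
\end{proof}

\begin{remark}
  A single line with the rule $\cW$ can destroy both conclusions.
  The following is the standard counterexample based on $K_4$, written as a matrix:
  \[
    X=\begin{pmatrix}
      +&-&+&-&+&-\\
      -&0&0&+&0&0\\
      0&+&0&0&-&0\\
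      0&0&-&0&0&+
    \end{pmatrix}.
  \]
  Assign $\cW$ to the first row and $\cC$ to all other lines.
  Each line of $X$ obeys the square of its rule.
  The non-zero entries form three $2\times2$ submatrices, and a subordinate with zero line sums keeps or deletes each of them entirely.
  Its first row obeys $\cW$ exactly when one or three of them are kept.
  So $X/2$ is the average of the four feasible subordinates, but $X$ is not the sum of two of them.
  Hence (B) fails, and by the proof above, so does (A).
  $\bullet$
\end{remark}

\begin{remark}\label{rem:seg}
  The segment-bounded matrices of~\cite[Remark~5.4]{BFMT} may have arbitrary integer entries and variable line sums, so they are not covered by sign rules.
  They nevertheless have a circulation model with $O(mn)$ arcs.
  Suppose that all segment sums of a line $x_1,\dots,x_n$ must lie in $[-a,b]$.
  If this interval does not contain $0$, then the constraint amounts to bounds on the entries and on the line sum, and if it is the whole real line, then there is no constraint.
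  By symmetry, we may therefore assume that $0\le a\le b$ and $a$ is finite.

  Let $s_0=0,s_1,\dots,s_n$ be the prefix sums.
  The constraint holds if and only if $s_j=\tau_j+\psi_j$, where $0\le\tau_j\le a$ and $\psi_0\le\dots\le\psi_n\le\psi_0+b-a$.
  Sufficiency is clear.
  For necessity, take $\psi_j\coloneqq\max\{\max_{i\le j}s_i-a,\ \min_i s_i\}$, and use that $s_j\ge s_i-a$ for $i\le j$ and $\max_i s_i-\min_i s_i\le b$.

  Now let the values $\tau_0,\dots,\tau_n$ flow along a directed circuit that starts and ends at a root, and let $x_j$ enter at its $j$-th non-root node.
  From this node, send $\psi_j-\psi_{j-1}\ge0$ to a common node, which is joined to the root by an arc of capacity $b-a$.
  One further arc leaving the root carries the line sum, and can be bounded as required.
  Reverse the networks of the columns, join them to those of the rows by arcs carrying the entries, and let all arcs carrying line sums meet at one node.
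  The integral feasible circulations then project onto the segment-bounded matrices.
  $\bullet$
\end{remark}

\end{document}
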